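# Learning the Inverse Dynamics of Robotic Manipulators from Eleven Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many samples of joint torque determine the inverse dynamics of a rigid-body robot with unknown kinematics. Structured kernels use a function space whose dimension is exponential in the number $N$ of joints, and general identification theory gives a bound linear in $N$. We prove that a constant number suffices. For almost every serial robot with revolute joints, 11 noise-free samples at random states determine the inverse dynamics everywhere; for $N\ge9$, no learner succeeds with 10. Twelve samples suffice under an explicit condition that admits the usual industrial geometries. Each friction basis function adds one to these numbers. Without any genericity assumption, 67 samples suffice for every frictionless tree-structured robot.**

***Index Terms*—Inverse Dynamics, Sample Complexity, Identifiability, Unknown Kinematics.**

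## I. Introduction

Model-based control needs the map from a robot's motion to its joint torques. When the geometry of the robot is unavailable, this map must be inferred from *samples*, each consisting of one state and the $N$ torques measured there.

Existing models fall into two groups. Parametric models usually take the kinematics as known. The torque is then linear in the inertial parameters, the regressor is block triangular [1], and the identifiable combinations are well understood [2], [3]. Kinematic and inertial parameters have also been fitted together, with empirical success [4].

Learning-based models dispense with the kinematics. Cheng *et al.* [5] placed each joint torque of every serial revolute robot in one reproducing kernel Hilbert space, of dimension at most $(N+N(N+1)/2)5^N+3^N-1$. They observed that finitely many samples therefore recover the dynamics exactly. Later polynomial kernels refine the construction [6], [7], but the spaces remain exponentially large. For six joints, the bound in [5] is 422,603, and [6] uses 302,615 monomials.

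In this paper, we ask what that finite number of samples really is. The best bounds we know come from general theory. For an analytic model with $r$ parameters, $2r+1$ random experiments separate all distinguishable pairs [8]. A given point of an $r$-dimensional variety of functions is identified by $r+1$ generic evaluations [9]. For serial revolute robots we find $r=11N-8$, so the latter result gives $11N-7$ samples.

Because a sample contains $N$ numbers, one may hope for 11. However, the $N$ torques share a state and a Lagrangian, and counting equations can mislead. For example, a symmetric matrix has $N(N+1)/2$ unknowns but requires $N$ matrix-vector products. We show that for robots the count is correct. With $B$ friction basis functions per joint, as in the semi-parametric model of [5], the results are as follows.

| Robots | Sufficient samples | Result |
|---|---|---|
| Every tree with revolute or prismatic joints | 67 if $B=0$; 88 if $B=3$ | Theorem 1 |
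| Every regular serial robot (Definition 2) | $12+B$ | Theorem 2 |
| Almost every serial revolute robot, $N\ge3$ | $11+B$, optimal for $N\ge9$ | Theorem 3 |

The closest analogue we know is the recovery of rank-structured matrices from a number of products independent of their size [10]. Our proofs borrow several ideas. Degeneration to monomials is standard in the study of secant dimensions [11]. The counting in Appendix B follows Frankl's argument for traces of sets [12]. The passage from local to global uniqueness in Appendix C follows Connelly's argument for frameworks [13].

Section II sets up the model and treats arbitrary robots. Section III determines the threshold for serial robots. Section IV discusses the scope of the results, and Section V concludes.

## II. Sample Complexity of General Rigid-Body Dynamics

We write $x=(q,\dot q,\ddot q)\in\mathbb R^{3N}$ for a state and $e_j$ for the $j$th standard basis vector. For a map $h:\mathbb R^{3N}\to\mathbb R^N$, let $\pi_nh=h_n$ be its $n$th component. For $\mathbf x=(x^1,\dots,x^m)$, let
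$$A_{\mathbf x}h=(h(x^1),\dots,h(x^m)).$$
"Almost every" (a.e.) refers to Lebesgue measure. We use the standard dimension theory of semialgebraic sets [14].

### A. Euler-Lagrange Formulation

A robot $\theta$ is a tree of $N$ links rooted at a fixed base. Joint $j$ connects link $j$ to its parent $\mathrm{pa}(j)$ and has a unit twist $\xi_j$ at $q=0$. The twist is an oriented line for a revolute joint and a direction for a prismatic joint. The displacement of link $j$ is $G_j=G_{\mathrm{pa}(j)}\exp(q_j\xi_j)$, with $G_0=I$. The Lagrangian is
$$L=\sum_j\int\Big(\tfrac12\big|\tfrac{d}{dt}G_jr\big|^2+g\cdot G_jr\Big)\,d\rho_j(r),\tag{1}$$
in which $g\in\mathbb R^3$ is gravity and $\rho_j$ is the mass distribution of link $j$ at $q=0$.

Only the ten moments of $\rho_j$ of order at most two enter (1). We let them take arbitrary real values. Robots with solid links form a nonempty open subset, so all results apply to them.

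Fix linearly independent analytic functions $\phi_1,\dots,\phi_B$ on $\mathbb R$, with $B\ge0$. The friction basis of [5] is $\{s,\tanh(s/\sigma_f),1\}$, for which we regard $\sigma_f$ as given. The inverse dynamics is
$$f_\theta=EL+(\varphi_j(\dot q_j))_{j\le N},\qquad E_j=\frac d{dt}\frac\partial{\partial\dot q_j}-\frac\partial{\partial q_j},\tag{2}$$
in which $\varphi_j\in\operatorname{span}\{\phi_1,\dots,\phi_B\}$. The twists, moments, gravity, and friction coefficients are all unknown.

Let $\Theta$ be the set of all robots, over all trees and joint types. It is a finite disjoint union of connected algebraic manifolds. The map $\theta\mapsto f_\theta$ is polynomial, with values in a finite-dimensional space $\mathcal H$ of analytic maps. We denote the image of its differential at $\theta$ by $T_\theta$, the space of *variations*.

**Definition 1**

1. The states $\mathbf x$ *identify* $\theta$ in a class if $A_{\mathbf x}f_{\theta'}=A_{\mathbf x}f_\theta$ implies $f_{\theta'}=f_\theta$ for every $\theta'$ in the class.
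2. A class is *learnable from $m$ samples* if a Borel map $\hat f$ satisfies $\hat f(\mathbf x,A_{\mathbf x}f_\theta)=f_\theta$ for every $\theta$ in the class and a.e. $m$-tuple $\mathbf x$. The null set may depend on $\theta$.
3. A finite-dimensional space of analytic maps is *$m$-determined* if $A_{\mathbf x}$ is injective on it for some $m$-tuple $\mathbf x$.

In the last case, a.e. $m$-tuple works, because the minors are analytic (see [15] for a general form of this dichotomy). A space of scalar functions of dimension at most $m$ is always $m$-determined.

### B. Variations of Rigid-Body Dynamics

For nonempty $S\subseteq\{1,\dots,N\}$ and $a\in\mathbb R^N$, let $h|_S$ consist of the components $h_j$, $j\in S$, with every joint $i\notin S$ frozen at $(a_i,0,0)$.

**Proposition 1**

*For every $\theta$, $a$, and $S$, $\ \dim\{h|_S:h\in T_\theta\}\le(11+B)|S|$.*

*Proof:* First let $S$ contain all joints. Each twist has at most four parameters. As in [2], [3], at least three moments of each link can be transferred to its parent. For a revolute joint, these describe mass on the axis. For a prismatic joint, the six second moments can be transferred. Thus each link adds at most seven dimensions. A link attached to the base adds at most three, because its torque lies in the span of $\ddot q_j,\cos q_j,\sin q_j$, or of $\ddot q_j,1$. This saving pays for $g$, so $\dim T_\theta\le(11+B)N$.

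For general $S$, move the frozen factors of each $G_j$ to the right by conjugation, and merge the links that are now rigidly attached. This exhibits $f_\theta|_S$ as the dynamics of a robot with $|S|$ joints whose parameters depend smoothly on $\theta$. Apply the first case to that robot. □

The next lemma reduces learning to a linear question.

**Lemma 1**

*Let $\Theta_0\subseteq\Theta$ be semialgebraic, and suppose that $T_\theta$ is $m$-determined for every $\theta\in\Theta_0$.*

*(a) $\Theta_0$ is learnable from $m+1$ samples.*

*(b) If $\Theta_0$ is a dense subset of a connected algebraic submanifold $\Theta_1$, then a.e. $\theta\in\Theta_1$ is identified in $\Theta_1$ by a.e. $(m+1)$-tuple. Here the hypothesis is needed only for variations tangent to $\Theta_1$.*

*Proof:* See Appendix A. □

### C. A Bound Independent of the Number of Joints

We need the edge-isoperimetric inequality of the cube.

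**Lemma 2** [16]

*A set of $n$ vertices of a hypercube spans at most $\frac12n\log_2n$ edges.*

**Theorem 1**

*Let $K$ be the largest integer such that*
$$K\le(11+B)\big(3+\tfrac12\log_2K\big).\tag{3}$$
*For every $N$ and every $\theta\in\Theta$, the space $T_\theta$ is $K$-determined. Consequently, $\Theta$ is learnable from $K+1$ samples.*

*Proof:* See Appendix B. □

We have $K=66$ for $B=0$ and $K=87$ for $B=3$. The learner is told neither the tree nor the joint types, and no degenerate robot is excluded.

## III. Exact Sample Complexity of Serial Manipulators

Let $\Theta_{ser}$ be the serial robots with $N\ge2$ revolute joints, numbered from the base.

### A. Torque of a Single Joint

Fix $n$, and choose coordinates in which axis $n$ is the $z$-axis at $q=0$. Write points as $(\zeta,z)\in\mathbb C\times\mathbb R$ and vectors as $v=(v_\perp,v_z)$. Let $(\omega,v)=G_{n-1}^{-1}\dot G_{n-1}$ be the body twist of link $n-1$, and let $\tilde g$ be gravity in the frame of that link. In this frame, a particle of link $n$ has velocity
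$$\Big(v_\perp-\mathrm iz\omega_\perp+\mathrm i(\omega_z+\dot q_n)\zeta e^{\mathrm iq_n},\ \ v_z+\operatorname{Im}(\bar\omega_\perp\zeta e^{\mathrm iq_n})\Big).$$
Therefore, up to terms free of $(q_n,\dot q_n)$, the Lagrangian of link $n$ is
$$\tfrac12J(\omega_z+\dot q_n)^2+\operatorname{Re}\Big\{e^{-\mathrm iq_n}\big[(\omega_z+\dot q_n)\psi-\mu v_z\omega_\perp+\mathrm i\mu\tilde g_\perp\big]+e^{-2\mathrm iq_n}\gamma\omega_\perp^2\Big\},\tag{4}$$
in which $\psi=\mu v_\perp+\nu\omega_\perp$ and
$$J=\int|\zeta|^2d\rho_n,\quad\mu=-\mathrm i\int\bar\zeta\,d\rho_n,\quad\nu=-\int z\bar\zeta\,d\rho_n,\quad\gamma=-\tfrac14\int\bar\zeta^2d\rho_n.$$

A variation $h=E\ell+\varphi$ has $h_n=0$ if and only if
$$\varphi_n=0\quad\text{and}\quad\ell\text{ is free of }(q_n,\dot q_n).\tag{5}$$
Indeed, the coefficients of $\ddot q$ in $h_n$ show that $\ell$ is free of $\dot q_n$. Then $\partial\ell/\partial q_n=\varphi_n(\dot q_n)$, and averaging over $q_n$ gives (5).

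Let $T^n\subseteq T_\theta$ be spanned by the variations of $\rho_1,\dots,\rho_n$ and $\varphi_1,\dots,\varphi_n$, with $T^0=0$. Its elements have no components beyond the $n$th. The following is the familiar triangular structure for known kinematics [1]–[3].

**Proposition 2**

*The kernel of $\pi_n$ on $T^n$ is $T^{n-1}$, and $\dim\pi_nT^n\le7+B$. For a.e. $\theta$, this dimension is $7+B$ if $n\ge2$ and $3+B$ if $n=1$.*

*Proof:* If (5) holds, we may set $q_n=\dot q_n=0$ in $\ell$. This attaches the varied mass to link $n-1$, which proves the first claim. The bound follows from (4). If axes $n-1$ and $n$ are skew, then $v_z\omega_\perp\not\equiv0$, and (4) is free of $(q_n,\dot q_n)$ only when $J=\mu=\nu=\gamma=0$. For $n=1$ only $J$ and $\mu$ appear, and both do if $g_\perp\ne0$. □

**Definition 2**

Take $n=N$ above. A serial robot is *regular* if

1. axes $N-1$ and $N$ are not parallel, and some axis is skew to axis $N$ in some configuration;
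2. $J\mu\gamma\ne0$;
3. axis $N-1$ does not lie in the plane $z=-\operatorname{Im}(\nu/\mu)$.

Condition 1 permits right-angle twists, zero offsets, spherical wrists, and parallel axes elsewhere. Given condition 1, the other two hold for a.e. payload. Regular robots form a dense semialgebraic set of full measure.

**Proposition 3**

*For a regular robot, the kernel of $\pi_N$ on $T_\theta$ is $T^{N-1}$, and $\dim\pi_NT_\theta=4N+3+B$.*

*Proof:* Moving the robot and $g$ rigidly preserves $f_\theta$, so we may keep $\xi_N$ fixed. The last torque then depends on $\xi_1,\dots,\xi_{N-1}$, $g$, $(J,\mu,\nu,\gamma)$, and $\varphi_N$. These are $4N+6+B$ parameters. Three symmetries remain:

- rotation about the $z$-axis, with $\delta\gamma=-2\mathrm i\gamma$;
- scaling of lengths, masses, and $g$ by $\lambda,\lambda^{-2},\lambda$, with $\delta\gamma=0$ and $\delta\mu=-\mu$;
- translation along the $z$-axis, with $\delta\gamma=\delta\mu=0$ and $\delta\nu=-\mathrm i\mu$.

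Subtracting a unique combination of them, we make $\delta\gamma/\gamma$ real, $\delta\mu/\mu$ imaginary, and $\delta\nu/\mu$ real. We show that if such a variation leaves the last torque unchanged, it fixes all the listed parameters.

By (5), $\delta\varphi_N=0$. Separating frequencies in $q_N$ and degrees in $\dot q$ in (4) gives
$$\delta J=\delta\omega_z=\delta\psi=\delta(\gamma\omega_\perp^2)=\delta(\mu v_z\omega_\perp)=\delta(\mu\tilde g_\perp)=0.\tag{6}$$
The analytic functions $\omega_\perp$ and $v_z$ are nonzero by condition 1. Hence $\delta\omega_\perp=c\,\omega_\perp$, in which $c=-\delta\gamma/(2\gamma)$ is real. When only joint $N-1$ moves, at unit speed, $|\omega|=1$ for all parameter values. Thus $c=0$, and $\delta\omega=0$, $\delta\gamma=0$.

Next, $\delta v_z=-(\delta\mu/\mu)v_z$ is both real and imaginary, so $\delta v_z=0$ and $\delta\mu=0$. Then $\delta\psi=0$ gives $\delta v_\perp=-(\delta\nu/\mu)\omega_\perp$. When only joint $N-1$ moves, $\omega\cdot v=0$ for all parameter values. Since $\delta\nu/\mu$ is real, this forces $\delta\nu=0$ and $\delta v=0$.

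At $q=0$ and $\dot q=e_j$, we have $(\omega,v)=\xi_j$, so $\delta\xi_j=0$ for all $j<N$. The last equation of (6) now says that $\delta g$ is parallel to axis $N$ in every configuration. By condition 1, $\delta g=0$.

This proves the dimension formula. The three remaining moments of $\rho_N$ describe mass on axis $N$, which moves with link $N-1$. The kernel is therefore $T^{N-1}$. □

Propositions 2 and 3 give the dimension of the set of all serial dynamics.

**Corollary 1**

*For a.e. $\theta\in\Theta_{ser}$, $\ \dim T_\theta=(11+B)N-8$.*

### B. Twelve Samples for Regular Robots

The last torque contains the entire kinematics, but it supplies only one number per sample. The symmetry of the inertia matrix $M(q)$ lets us read the same information from the other joints. By (4), $M_{NN}=J$, and for $j<N$,
$$M_{jN}=J\omega_z+\operatorname{Re}\{e^{-\mathrm iq_N}(\mu v_\perp+\nu\omega_\perp)\},\qquad(\omega,v)=C^{-1}\xi_jC,\tag{7}$$
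in which $C=\exp(q_{j+1}\xi_{j+1})\cdots\exp(q_{N-1}\xi_{N-1})$. Thus $M_{jN}$ is linear in $\xi_j$ and does not depend on the earlier axes.

**Proposition 4**

*For a regular robot and $j\le N-2$, the linear map $\xi_j\mapsto M_{jN}(\cdot)$ is injective on the six-dimensional space of twists.*

*Proof:* Shift the origin to the plane of condition 3, so that $\kappa=\nu/\mu$ is real. Let $Z$ be the space of twists all of whose rotations about axis $N-1$ satisfy $\omega_z=0$ and $v_\perp=-\kappa\omega_\perp$. Varying $q_{N-1}$ and $q_N$ in (7) shows that $Z$ contains the kernel.

Let $d$ be the direction of axis $N-1$, which is not parallel to the $z$-axis. A pure translation in $Z$ points along the $z$-axis, so by rotational invariance it is zero. The angular parts of $Z$ form an invariant subspace of the $xy$-plane, so they lie in $\mathbb Rd$.

Hence, if $Z\ne0$, it is spanned by one invariant twist. That twist has the form $(d,o\times d+\lambda d)$, with $o$ on axis $N-1$ and $\lambda$ real. The defining equations give $d_z=0$ and $\mathrm io_z+\lambda=-\kappa$. Thus $o_z=0$, contrary to condition 3. □

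**Theorem 2**

*For every regular robot, $T_\theta$ is $(11+B)$-determined. Consequently, the regular robots are learnable from $12+B$ samples.*

*Proof:* Choose four generic poses $q^1,\dots,q^4$, and consider on $T_\theta$ the functionals
$$h\mapsto\frac{\partial h_j}{\partial\ddot q_N}(q^s)=\delta M_{jN}(q^s),\qquad j\le N,\ s\le4.\tag{8}$$
We assign to each row $j$ some variations that leave all later rows of (8) unchanged:

- Row $N$ receives $\delta J$.
- Row $N-1$ receives $\delta\nu$ and a tilt of axis $N-1$ that changes $\omega_z$. By (7), they span $1,\cos q_N,\sin q_N$.
- Each row $j\le N-2$ receives the four variations of axis $j$. They give independent functions by Proposition 4.

By triangularity, (8) has rank at least $1+3+4(N-2)=4N-4$. Its kernel $T'$ contains $T^{N-1}$, so Proposition 3 gives
$$\dim\pi_NT'\le(4N+3+B)-(4N-4)=7+B.\tag{9}$$

Now choose $7+B$ generic states. Evaluation at them is injective on $\pi_NT'$ and on every $\pi_nT^n$. If $h\in T'$ vanishes at these states, then $h_N=0$, so $h\in T^{N-1}$. Proposition 2 then gives $h\in T^{N-2},\dots,h\in T^0=0$.

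Finally, (8) is the limit of $t\,h(q^s,0,e_N/t)$ as $t\to0$. Injectivity is an open condition, so four actual states can replace (8). Lemma 1(a) gives the last claim. □

### C. Eleven Samples Are Necessary and Sufficient

The additional sample in Theorem 2 only selects among finitely many candidates. For a generic robot, the eight surplus equations allowed by Corollary 1 already make that selection.

**Theorem 3**

*Let $N\ge3$.*

*(a) Almost every $\theta\in\Theta_{ser}$ is identified in $\Theta_{ser}$ by a.e. $(11+B)$-tuple of states.*

*(b) Suppose that $mN<(11+B)N-8$, as holds when $N\ge9$ and $m\le10+B$. For every $m$-tuple of states and every Borel learner, the robots whose dynamics are recovered form a null subset of $\Theta_{ser}$.*

*Proof:* See Appendix C. □

In (a), the competing robots are arbitrary, so any serial model that fits the samples is correct everywhere. The fit is also stable.

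**Corollary 2**

*For a.e. $(\theta,\mathbf x)$ in Theorem 3(a) and every compact $\mathcal C\subset\Theta_{ser}$ containing $\theta$, there is a constant $c$ with the following property. If the torque data have an error of norm $\varepsilon$, every least-squares fit $\hat\theta$ over $\mathcal C$ satisfies $\|f_{\hat\theta}-f_\theta\|\le c\,\varepsilon$, in any fixed norm on $\mathcal H$.*

*Proof:* For a.e. $\theta$, the serial dynamics near $f_\theta$ form a manifold with tangent space $T_\theta$. By Theorem 2, $A_{\mathbf x}$ is injective on this space. Hence $\|f_{\theta'}-f_\theta\|\le\frac c2\|A_{\mathbf x}(f_{\theta'}-f_\theta)\|$ when $f_{\theta'}$ is near $f_\theta$. Compactness and Theorem 3(a) extend this inequality to $\mathcal C$, with a larger $c$. A least-squares fit has $\|A_{\mathbf x}(f_{\hat\theta}-f_\theta)\|\le2\varepsilon$. □

The exceptional states must be allowed to depend on the robot.

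**Proposition 5**

*For any $m<2N/3$ states, there are two serial robots with solid links and $g=0$ that have the same samples but different dynamics.*

*Proof:* Fix the directions $d_j$ of the axes, and let $t_j\perp d_j$. Let axis $j$ pass through $t_1+\dots+t_{j-1}$, and place a tip on link $N$ at $t_1+\dots+t_N$. The tip moves as $\sum_jR_j(q)t_j$, in which the rotations $R_j$ depend only on the directions.

Requiring zero tip acceleration at the given states imposes $3m<2N$ homogeneous linear equations on $(t_j)$. Take a nonzero solution. Adding a unit mass at the tip changes none of the samples. It increases $M_{jj}$ by $|t_j|^2$ for the last nonzero $t_j$. □

## IV. Discussions

The states need not be independent, fast, or widely spread. The theorems apply whenever their joint law has a density. For example, they may be read at $m$ distinct instants from a polynomial trajectory of degree $3m-1$ with independent Gaussian coefficients.

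The contrast with [5]–[7] comes from linearity. A Hilbert space that contains all robots also contains all their linear combinations. The robots themselves form a set of dimension $O(N)$, and each sample supplies $N$ equations. Proposition 1 ensures that no group of joints carries more than its share of the unknowns.

The results concern information, and they have limits. We give no efficient algorithm and report no simulations. We do not bound the constant in Corollary 2, so noisy data may call for many more samples. The constant in Theorem 1 is not claimed to be optimal. For $N\le8$, Theorem 3 leaves a small gap; for a frictionless six-joint arm, the generic threshold is 10 or 11.

## V. Conclusion

The number of samples needed to learn rigid-body inverse dynamics without kinematic information is bounded independently of the number of joints. For a generic serial revolute robot with at least nine joints, it is exactly eleven: four for the axes and seven for the inertias. Each friction basis function adds exactly one.

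## Appendix A (Proof of Lemma 1)

Let $X_0=\{f_\theta:\theta\in\Theta_0\}$.

*Claim.* Let $Y\subset\mathcal H$ be semialgebraic of dimension $e\ge0$, with $\dim(Y\setminus X_0)<e$. There is a semialgebraic $Y'\subset Y$ with $\dim Y'<e$ such that each $f\in Y\setminus Y'$ is, for a.e. $m+1$ states, the only element of $Y$ with its samples.

Let $V$ be the Zariski closure of $\{A_{\mathbf x}\}$ in $\operatorname{Hom}(\mathcal H,\mathbb R^{mN})$, and let $k=\dim V$. Since $\mathbf x\mapsto A_{\mathbf x}$ is analytic, $V$ is irreducible. Moreover, a semialgebraic subset of $V$ of dimension less than $k$ contains $A_{\mathbf x}$ only for a null set of $\mathbf x$.

Choose a semialgebraic section $f\mapsto\theta(f)\in\Theta_0$ over $Y\cap X_0$. Decompose its domain into finitely many cells on which it is $C^1$, and let $Y^\circ$ be the union of the $e$-dimensional cells. The tangent space of a cell at $f$ lies in $T_{\theta(f)}$.

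Call $(f,A)\in Y\times V$ *critical* if $f\notin Y^\circ$ or if $A$ is not injective on that tangent space. For each $f\in Y^\circ$, the critical $A$ form a proper algebraic subset of $V$, by hypothesis. The critical pairs therefore have dimension less than $e+k$. Thus, for $A$ outside a subset of dimension less than $k$, the set $C_A$ of critical $f$ has dimension less than $e$.

Fix such an $A$. Its fibers in $Y\setminus C_A$ are semialgebraic and discrete in each cell, hence finite. If the fiber of $A$ in $Y$ through $f$ is infinite, it follows that $Af\in A(C_A)$. These $f$ form a set of dimension less than $e$.

The pairs $(f,A)$ with an infinite fiber thus have dimension less than $e+k$. Let $Y'$ consist of those $f$ for which the corresponding set of $A$ has dimension $k$. Then $\dim Y'<e$. For $f\notin Y'$, a.e. $m$ states leave finitely many candidates in $Y$. By analyticity, a.e. further state separates $f$ from the others. This proves the claim.

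For (a), set $X_{j+1}=X_j'$. The dimensions decrease, so the chain reaches the empty set. The learner takes the last $X_j$ that contains an element consistent with the data, and returns that element if it is unique (and zero in all other cases). This rule is semialgebraic in $A_{\mathbf x}$ and the data, hence Borel. If $f\in X_j\setminus X_{j+1}$, it returns $f$ for a.e. $\mathbf x$.

For (b), let $Y$ be the image of $\Theta_1$. It contains $X_0$ and lies in its closure, so $\dim(Y\setminus X_0)<\dim Y$ and the claim applies. The map $\Theta_1\to Y$ has rank $\dim Y$ almost everywhere, so the preimage of $Y'$ is null. □

## Appendix B (Proof of Theorem 1)

Fix $\theta$, and put $T=T_\theta$ and $p=11+B$. We degenerate $T$ to a space that can be determined one joint at a time.

*1) Leading terms.* Absorb each constant $\varphi_j(0)$ into the potential. Then $h\in T$ has the form $E\ell+\varphi$, in which $\varphi(0)=0$ and $\ell$ is a quadratic form in $\dot q$ plus a function of $q$. This representation is unique up to a constant in $\ell$. Indeed, the static torques determine the potential, and the coefficients of $\ddot q$ determine the quadratic form.

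Expand at $(a,0,0)$, with $u=q-a$. A *term* is one of the following:

- a Lagrangian monomial $u^\alpha\dot q_i\dot q_k$, of multidegree $\alpha+e_i+e_k$;
- a Lagrangian monomial $u^\alpha\ne1$, of multidegree $\alpha$;
- a friction term $\dot q_j^re_j$ with $r\ge1$, of multidegree $(r+1)e_j$.

The *support* of a term is that of its multidegree $\beta$. Fix positive, rationally independent weights $w_1,\dots,w_N$. Order the terms by $w\cdot\beta$, breaking ties by a fixed order of the velocity factors, with friction last. Each term has finitely many predecessors, and multiplication by $u_i$ preserves the order of Lagrangian terms.

The coefficient $c_{\mathfrak m}(a)$ of a term $\mathfrak m$ is a linear functional on $T$, analytic in $a$. Call $\mathfrak m$ *leading* if $c_{\mathfrak m}$ is not a combination of earlier coefficients over the field of meromorphic functions of $a$. The coefficients separate $T$, so the set $\mathcal L$ of leading terms has $\dim T$ elements.

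For a Lagrangian term, $\partial c_{\mathfrak m}/\partial a_i=(\alpha_i+1)c_{u_i\mathfrak m}$. Friction coefficients do not depend on $a$. Differentiating a dependence relation, as in the classical argument for generalized Wronskians, therefore gives
$$\mathfrak m\notin\mathcal L\ \Longrightarrow\ u_i\mathfrak m\notin\mathcal L\qquad\text{for every Lagrangian term }\mathfrak m.\tag{B1}$$

Fix $a$ at which the functionals $c_{\mathfrak m}(a)$, $\mathfrak m\in\mathcal L$, are independent. Every initial segment of the coefficients then has its generic rank at $a$. Thus the dual basis $\{h^{\mathfrak m}\}$ of $T$ has expansions of the form "$\mathfrak m$ plus later terms."

A coefficient supported in $S$ depends only on $h|_S$. Writing $\mathcal L_S$ for the leading terms supported in $S$, we obtain from Proposition 1
$$|\mathcal L_S|\le p|S|.\tag{B2}$$

*2) A joint in few leading terms.* We claim that every nonempty $S$ contains a joint that lies in the support of at most $K$ terms of $\mathcal L_S$.

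Let $\mathcal L_{S,j}$ be the terms of $\mathcal L_S$ whose support contains $j$, and let $n_j$ be their number. We may assume that all $n_j>0$. Partition the Lagrangian terms of $\mathcal L_{S,j}$ by their velocity factor and by $\alpha_j$. By (B1), the exponents $(\alpha_i)_{i\ne j}$ in each class form a downward closed set $D$.

The total number of nonzero entries of the vectors in $D$ equals the number of grid edges inside $D$. Unary coding embeds this graph in a hypercube, so by Lemma 2 that number is at most $\frac12|D|\log_2|D|$. The velocity factor and $j$ add at most three joints to a support, and friction terms have support of size one. Hence the mean support size in $\mathcal L_{S,j}$ is at most $3+\frac12\log_2n_j$. By (B2) and the Cauchy–Schwarz inequality,
$$p|S|\ge|\mathcal L_S|=\sum_{j\in S}\ \sum_{\mathfrak m\in\mathcal L_{S,j}}\frac1{|\operatorname{supp}\mathfrak m|}\ge\sum_{j\in S}\frac{n_j}{3+\frac12\log_2n_j}.$$
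Some $n_j$ therefore satisfies (3), which proves the claim.

Remove such joints one at a time, and relabel them $N,N-1,\dots,1$ in the order of removal. Then, for each $j$, at most $K$ leading terms have $j$ as the largest element of their support.

*3) Degeneration.* For $t>0$, let $t^w$ multiply the $i$th coordinate by $t^{w_i}$, and define
$$(D_th)_j(u,\dot q,\ddot q)=t^{w_j}h_j(a+t^wu,\ t^w\dot q,\ t^w\ddot q).\tag{B3}$$
This multiplies the torque of a term of multidegree $\beta$ by $t^{w\cdot\beta}$. If $\mathfrak m$ has multidegree $\beta$, then $t^{-w\cdot\beta}D_th^{\mathfrak m}$ converges as $t\to0$ to the part $h_0^{\mathfrak m}$ of $h^{\mathfrak m}$ of that multidegree. These limits are independent, because their first terms differ.

Let $V_j$ be spanned by the $h_0^{\mathfrak m}$ for which $j$ is the largest element of $\operatorname{supp}\mathfrak m$. Then $\dim V_j\le K$, and $\pi_iV_j=0$ for $i>j$.

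Moreover, $\pi_j$ is injective on $V_j$. Suppose that $E_j\ell+\varphi_j=0$. The coefficients of $\ddot q$ show that $\ell$ is free of $\dot q_j$. Then $\varphi_j=\partial\ell/\partial u_j$ is also free of $\dot q_j$, so both sides vanish, as $\varphi_j(0)=0$. Every term occurring in $V_j$ involves joint $j$, so the element is zero.

Evaluation at $K$ generic states is injective on every $\pi_jV_j$. By descending induction on $j$, it is injective on $\bigoplus_jV_j$. It is therefore injective on $D_tT$ for small $t$. By (B3), the rescaled states determine $T$. Lemma 1(a) completes the proof. □

## Appendix C (Proof of Theorem 3)

For (a), we show that a competing robot must share the directions of the first $N-1$ axes. Once those directions are fixed, one sample becomes spare.

Let $d_n$ be the direction of axis $n$ at $q=0$, and let $\Omega_n$ be the body angular velocity of link $n$. Moving an isotropic rotational inertia from link $n-1$ to link $n$ gives the variation $E\ell_n\in T^n$, in which
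$$\ell_n=\tfrac12|\Omega_n|^2-\tfrac12|\Omega_{n-1}|^2=\tfrac12\dot q_n^2+\dot q_n\,d_n\cdot\Omega_{n-1}.\tag{C1}$$
For $2\le n\le N-1$, define
$$h^b=E(\dot q_n\,b\cdot\Omega_{n-1}),\qquad W_n=\{h^b:b\in\mathbb R^3\}.$$
Then $\dim W_n\le k_n$, with $k_2=1$ and $k_n=3$ for $n\ge3$.

*1) For a.e. $\theta$, the sum $T^n+W_n$ is direct and $(7+B)$-determined.*

Adjoin the maps $(\cos q_1)e_1$ and $(\sin q_1)e_1$, which lie in $T^1$ for a.e. $\theta$. The enlarged space has a spanning set analytic in $\theta$. By Proposition 2, it suffices to find one robot and $7+B$ states for which evaluation on this space has rank $(7+B)n-4+k_n$.

Take $g\ne0$ parallel to axis 1. Take $d_1$ neither parallel nor perpendicular to any other $d_j$. Let $a_j(q)$ be the direction of axis 1 seen from link $j$, with $a_0=a_1=d_1$. For $j\ge2$, the values of $a_j$ span $\mathbb R^3$.

A *spin state* has $\dot q=\sigma e_1$ and $\ddot q=0$. Because the Lagrangians are independent of $q_1$, all momenta are constant along a uniform spin. At spin states, therefore:

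- every mass variation has zero first component;
- the maps $E\ell_j$ and $h^b$ vanish;
- for $j\ge2$, six variations of $\rho_j$ whose values of $(\mu,\nu,\gamma)$ form a real basis of $\mathbb C^3$ have independent $j$th components, each of mean zero in $q_j$.

For the last fact, the $j$th component is $-\partial/\partial q_j$ of (4). If it vanishes, $\sigma=0$ gives $\mu=0$. Then $\omega_z\omega_\perp\not\equiv0$ gives $\nu=\gamma=0$.

Use states $s=0,\dots,6+B$ with generic poses $q^s$ and
$$\dot q^s=(\sigma^s,\varepsilon^3y_2^s,\dots,\varepsilon^3y_N^s),\qquad\ddot q^0=\varepsilon^2e_1,\qquad\ddot q^s=\varepsilon c^se_n\quad(s\ge1),$$
in which $\sigma^s,y_j^s,c^s$ are generic. Take the following columns and let $\varepsilon\to0$.

- The six mass variations of each link $2,\dots,n$ tend to their values at spin states.
- For $j<n$, $\varepsilon^{-2}E\ell_j$ tends to $(d_j\cdot a_{j-1})e_j\ne0$ in sample 0, and to zero in the others.
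- The column $\varepsilon^{-1}(E\ell_n-h^{d_n})=\varepsilon^{-1}\ddot q_ne_n$ equals $c^se_n$ for $s\ge1$, and zero for $s=0$.
- The columns $\varepsilon^{-1}h^b$, for a basis of $W_n$, converge. For $s\ge1$, their first component tends to $c^s\,b\cdot a_{n-1}(q^s)$.
- For joints $2,\dots,n$, choose a friction basis with distinct vanishing orders $r$ at zero. After rescaling, these columns tend to $(y_j^s)^re_j$.
- The friction columns of joint 1 and the two adjoined maps are left unchanged.

There are $(7+B)n-4+k_n$ columns. Suppose that a combination of their limits vanishes.

Row 1 of the samples $s\ge1$ involves only $c\,b\cdot a_{n-1}(q)$, $\cos q_1$, $\sin q_1$, and $\phi_1(\sigma),\dots,\phi_B(\sigma)$. These are at most $5+B$ independent functions at $6+B$ generic points, so their coefficients vanish.

Row $n$ now involves $6+B$ independent mass and friction functions, together with the column $(c^s)$. Exactly one combination of the former matches $(c^s)$ on the samples $s\ge1$. For generic $(c^s)$, it does not vanish in sample 0. Hence all these coefficients vanish.

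For $j=n-1,\dots,2$ in turn, row $j$ of the samples $s\ge1$ removes the $6+B$ mass and friction columns of link $j$, and sample 0 removes $E\ell_j$. Row 1 of sample 0 removes $E\ell_1$. The limit has full column rank, and so does the matrix for small $\varepsilon$.

*2) For a.e. $\theta$, the sum $T_\theta+W_n$ is direct and $(11+B)$-determined.*

Suppose that $h+h^b$ is annihilated by the functionals (8) and by $7+B$ generic states. The map $h^b$ involves no joint beyond $n$, and $n<N$. The proof of Theorem 2 therefore gives $h\in T^n$, and step 1 gives $h=h^b=0$. As before, four states can replace (8).

*3) The directions agree.*

Fix $\mathbf x$. The semialgebraic set $\{A_{\mathbf x}f_{\theta'}:\theta'\in\Theta_{ser}\}$ is, for a.e. $\theta$, a manifold near $A_{\mathbf x}f_\theta$ with tangent space $A_{\mathbf x}T_\theta$. Thus every $\theta'$ with the same samples satisfies
$$A_{\mathbf x}T_{\theta'}\subseteq A_{\mathbf x}T_\theta.\tag{C2}$$
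All conditions used here and below are semialgebraic in $(\theta,A_{\mathbf x})$, so Fubini's theorem applies. For a.e. $(\theta,\mathbf x)$, both (C2) and the injectivity in step 2 hold.

Rotate $\theta'$ so that $d_1'=d_1$; this preserves its dynamics. Suppose that $d_j'=d_j$ for all $j<n$, with $2\le n\le N-1$. Then the two robots have the same function $\Omega_{n-1}$. By (C1),
$$E\ell_n'-E\ell_n=h^b,\qquad b=d_n'-d_n.$$
By (C2), $A_{\mathbf x}h^b\in A_{\mathbf x}T_\theta$. Step 2 gives $h^b=0$, that is, $b\cdot\Omega_{n-1}\equiv0$.

For $n=2$, this says $d_2'\cdot d_1=d_2\cdot d_1$, and a further rotation about $d_1$ makes $d_2'=d_2$. For $n\ge3$, the values of $\Omega_{n-1}$ span $\mathbb R^3$, so $b=0$. After a rotation, therefore, $\theta'$ lies in the family $\Theta_1$ of robots with the directions $d_1,\dots,d_{N-1}$.

*4) Identification within $\Theta_1$.*

We may assume that $d_{N-2}$ and $d_{N-1}$ are not parallel. Let $\tilde T$ be the space of variations tangent to $\Theta_1$ at a regular robot. It contains $T^{N-1}$, and we show that it is $(10+B)$-determined.

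With $\xi_N$ held fixed as in Proposition 3, the first $N-1$ axes may be translated separately and rotated together. This gives $2(N-1)+3$ parameters in place of $4(N-1)$. The three symmetries persist, so $\dim\pi_N\tilde T\le2N+8+B$.

Use (8) with three poses, and assign variations to the rows as follows:

- Row $N$ receives $\delta J$.
- Row $N-1$ receives $\delta\nu$ and a common tilt of axes $1,\dots,N-1$.
- Each row $j\le N-2$ receives the two translations of axis $j$.
- Row $N-2$ also receives the common rotation of axes $1,\dots,N-2$ about axis $N-1$. It changes $d_{N-2}$, so it is independent of the translations.

By Proposition 4, the rank is at least $1+3+2(N-2)+1=2N+1$. Thus the bound $7+B$ in (9) holds again, and the proof of Theorem 2 shows that $\tilde T$ is $(10+B)$-determined.

Regular robots are dense in $\Theta_1$. By Lemma 1(b), a.e. robot in $\Theta_1$ is identified in $\Theta_1$ by a.e. $(11+B)$-tuple. Integrating over the directions and using step 3 proves (a).

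*5) Lower bound.*

Fix $m$ states. Outside a null set, the maps $\theta\mapsto f_\theta$ and $\theta\mapsto A_{\mathbf x}f_\theta$ have locally constant ranks. The first rank is $(11+B)N-8$ by Corollary 1. The second is at most $mN$, which is smaller. Locally, the level sets of the first map thus have positive codimension in those of the second.

On each level set of the second map, the learner returns a single function. It is therefore correct on at most one level set of the first map. Fubini's theorem proves (b). □

## References

[1] C. G. Atkeson, C. H. An, and J. M. Hollerbach, "Estimation of inertial parameters of manipulator loads and links," *Int. J. Robotics Research*, vol. 5, pp. 101–119, 1986.

[2] H. Mayeda, K. Yoshida, and K. Osuka, "Base parameters of manipulator dynamic models," *IEEE Trans. Robot. Autom.*, vol. 6, pp. 312–321, 1990.

[3] P. M. Wensing, G. Niemeyer, and J.-J. E. Slotine, "A geometric characterization of observability in inertial parameter identification," arXiv:1711.03896.

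[4] M. Lutter, J. Silberbauer, J. Watson, and J. Peters, "A differentiable Newton Euler algorithm for multi-body model learning," arXiv:2010.09802.

[5] C.-A. Cheng, H.-P. Huang, H.-K. Hsu, W.-Z. Lai, and C.-C. Cheng, "Learning the inverse dynamics of robotic manipulators in structured reproducing kernel Hilbert space," *IEEE Trans. Cybern.*, vol. 46, 2016.

[6] A. Dalla Libera and R. Carli, "A data-efficient geometrically inspired polynomial kernel for robot inverse dynamics," arXiv:1904.13317.

[7] G. Giacomuzzo, R. Carli, D. Romeres, and A. Dalla Libera, "A black-box physics-informed estimator based on Gaussian process regression for robot inverse dynamics identification," arXiv:2310.06585.

[8] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *J. Nonlinear Sci.*, vol. 12, 2002.

[9] F. Gesmundo, A. Grosdos, and A. Uschmajew, "Identifiability through special linear measurements," arXiv:2505.24328.

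[10] J. Levitt and P.-G. Martinsson, "Linear-complexity black-box randomized compression of rank-structured matrices," *SIAM J. Sci. Comput.*, vol. 46, 2024.

[11] J. Draisma, "A tropical approach to secant dimensions," *J. Pure Appl. Algebra*, vol. 212, pp. 349–363, 2008.

[12] P. Frankl, "On the trace of finite sets," *J. Combin. Theory Ser. A*, vol. 34, pp. 41–45, 1983.

[13] R. Connelly, "Generic global rigidity," *Discrete Comput. Geom.*, vol. 33, pp. 549–563, 2005.

[14] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Berlin: Springer, 1998.

[15] N. Boullé, D. Halikias, S. E. Otto, and A. Townsend, "A zero-one law for one-shot system identification," arXiv:2607.15832.

[16] S. Hart, "A note on the edges of the $n$-cube," *Discrete Math.*, vol. 14, pp. 157–163, 1976.
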